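# Mixing Single-Radius Robust Classifiers Matches Every Achievable Robustness Curve, with a Tight Radius-Error Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive smoothing trains an accurate classifier and a robust classifier separately and then mixes them. We determine how much is lost by separate training when the attack radius is unknown, so that the entire curve of robust error against radius matters. Suppose that some classifier achieves a given positive target curve, and that each base model nearly minimizes, over all functions, an adversarial logistic risk at a single radius. We construct a mixture that meets the target at all radii simultaneously, after shrinking the radii by a factor $1-O(\gamma)$ and multiplying the errors by $O(1/\gamma)$. On clean data, the error of the accurate classifier is added. The constants do not depend on the distribution, the norm, the dimension, the number of classes, or the range of radii. We also prove that the order $1/\gamma$ is optimal for every way of combining these models, already for two classes under $\ell_\infty$ attacks. The results are information-theoretic, as evaluating the mixture requires searching over norm balls.

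## 1 INTRODUCTION

Small input perturbations can change the predictions of accurate classifiers. Adversarial training [Madry et al., 2018] protects a model against perturbations of a chosen radius, but this protection can conflict with clean accuracy [Tsipras et al., 2019]. Recent analyses quantify the conflict between clean performance and performance at a given radius [Morris et al., 2026, Zhang et al., 2026].

One response is to train for the two goals separately. Bai et al. [n.d.] mix a standard model and a robust model through a policy network, and propose that future work can then specialize in either goal. Their Theorem 3 supports this proposal for separated classes, using a policy defined through the true label. Later work relates the performance of such mixtures to the confidence of the robust model [Bai et al., 2024a,b]. These guarantees compare the mixture with its own base models. They leave open how it compares with the best classifier designed for all goals jointly.

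Moreover, there are more than two goals, because the defender rarely knows the attack radius. A classifier is better described by its robustness curve, which records the error at every radius [Göpfert et al., 2019], and the curves of different models can cross [Scionis et al., 2026]. We therefore ask whether models trained at one radius each contain enough information to reproduce every achievable curve.

This work answers the question up to universal constants, for base models whose adversarial logistic risks are nearly optimal. In Section 3, we build a mixture from the locally biased outputs of these models and certify its robust radius. In Section 4, we calibrate it on a small validation set and show that it matches any achievable positive target curve, with radius slack $O(\gamma)$ and error factor $O(1/\gamma)$. In Section 5, we show that no combination rule has a worst-case factor of smaller order. Thus, any fixed slack in the radius makes the price of separate training a constant, whereas without slack the price is unbounded.

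Previous research has studied combinations of robust experts [Cheng et al., 2021] and models that serve a range of attack strengths [Hou and Liu, 2026]. Combining robust models requires care, since a naive cascade can invalidate their certificates [Mangal et al., 2023]. We know of no earlier guarantee that compares such a combination with an arbitrary classifier at all radii simultaneously.

## 2 BACKGROUND

### 2.1 NOTATIONS

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. Let $B(x,r)$ be the open ball of radius $r>0$, and let $B(x,0)=\{x\}$. Labeled points are written $\xi=(x,y)\in\mathbb R^d\times[c]$, where $c\ge2$. They follow an arbitrary Borel distribution $P$. The error of a Borel classifier $f:\mathbb R^d\to[c]$ at radius $r\ge0$ is
$$R_r(f)=P\big[f(z)\ne y\text{ for some }z\in B(x,r)\big].$$
In particular, $R_0(f)$ is the clean error.

A *target curve* is a nondecreasing function $b:[0,\bar r]\to(0,1]$, where $0<\bar r<\infty$. It is *achievable* if a single classifier $f$ satisfies $R_r(f)\le b(r)$ for all $r\in[0,\bar r]$. Our method is given $b$, but not $f$. The standard classifier $g:\mathbb R^d\to[c]$ is arbitrary.

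### 2.2 SINGLE-RADIUS SPECIALISTS

For $s>0$ and logits $h:\mathbb R^d\to[-\infty,\infty]^c$, consider the adversarial logistic risk at radius $s/2$:
$$L_s(h)=\mathbb E\Big[\sup_{z\in B(x,s/2)}\ln\big(1+e^{-h_y(z)}\big)+\sup_{z\in B(x,s/2)}\max_{j\ne y}\ln\big(1+e^{h_j(z)}\big)\Big].$$
This is the adversarial form of the one-versus-all loss with the hardest wrong class [Saito and Saenko, 2021]. For two classes and $h_2=-h_1$, it is twice the usual adversarial logistic risk, and this restriction does not change the infimum.

A *specialist* $h^s$ is a model trained for $L_s$ alone. We call $s$ its *span* and $L_s(h^s)-\inf_hL_s(h)$ its *excess risk*, where the infimum is over all functions.

Single-radius problems have been analyzed through conflict graphs and optimal transport [Bhagoji et al., 2019, 2021, Frank and Niles-Weed, 2022], with roots in robust testing [Huber and Strassen, 1973]. Lemma 4 in the appendix is a version of the optimality conditions in these works.

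### 2.3 LOCALLY BIASED SMOOTHING

Locally biased smoothing shifts an input toward a class before evaluating the model [Anderson and Sojoudi, 2021]. We use it without linearization, and define
$$V_j^s(z)=\sup_{z'\in B(z,s/2)}e^{h_j^s(z')}.$$
To first order, $\ln V_j^s(z)$ is $h_j^s(z)+\frac s2\|\nabla h_j^s(z)\|_*$. For a labeled point, define
$$u^s(\xi)=\inf_{z\in B(x,s/2)}e^{h_y^s(z)},\qquad v^s(\xi)=\max_{j\ne y}V_j^s(x).$$
Since the balls are open, these functions are semicontinuous and hence measurable. Evaluating $h_y^s$ at the midpoint of $x$ and $z$ gives
$$u^s(x,y)\le V_y^s(z)\quad\text{whenever }\|z-x\|<s.\tag{1}$$

## 3 MIXING SPECIALISTS ACROSS RADII

Fix a target curve $b$ and a slack $\gamma\in(0,1/4]$.

**Levels.** Set $r_0=0$ and $b_0=b(0)$. For each $i=0,\dots,\lceil\log_2(1/b_0)\rceil$, take the largest $r\le\bar r$ that is an integer power of $1+\gamma$ and satisfies $b(r)\le2^ib_0$, if there is one. Give this radius the budget $2^ib_0$. If a radius occurs repeatedly, keep its smallest budget. We obtain radii $r_1<\dots<r_K$ and budgets $b_0\le b_1<\dots<b_K<2$, with
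$$b(r_k)\le b_k,\qquad r_{k+1}\ge(1+\gamma)r_k,\qquad b_{k+1}\ge2b_k\qquad(k\ge1).$$
Also, $K\le\log_2(1/b_0)+2\le2/b_0$. Considering the least $i$ with $2^ib_0\ge b(r)$ shows that every $r\in(0,\bar r]$ has a level $k$ with
$$r_k\ge r/(1+\gamma),\qquad b_k\le2b(r).\tag{2}$$

**The mixture.** Let $I=\lceil\log_2K\rceil$ and $M=2^{I+2}<8K$. Level $k$ uses the spans
$$s_{k,n}=(1-\gamma+\gamma n/M)\,r_k,\qquad n=0,\dots,M.$$
Given scales $\tau_1,\dots,\tau_K>0$, define the mixed score of class $j$ as $S_j=\sum_{k=1}^K\psi_{k,j}$, where
$$\psi_{k,j}(z)=\min\Big\{1,\frac{V_j^{s_{k,0}}(z)}{\tau_k}\Big\}+\frac1M\sum_{n=1}^M\min\Big\{1,\frac{V_j^{s_{k,n}}(z)}{\tau_k}\Big\}.\tag{3}$$

**Links.** The scores resolve conflicts between very different radii. Comparable radii are treated directly. For each $k\in[K]$ and each integer $1\le m\le1/\gamma$, take the smallest $l\le k$ with
$$m\gamma r_k\le r_l<(m+1)\gamma r_k,$$
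if there is one, and call $(k,l)$ a *link*. Its threshold is
$$\tau_{kl}=\sqrt{r_k/r_l}\;b_k/b_l.$$

**The classifier.** A labeled point $\xi=(x,y)$ passes test $0$ if $S_j(x)<1$ for all $j\ne y$. It passes test $k\in[K]$ if

- (i) $S_y\ge1$ on $B(x,(1-\gamma)r_k)$;
- (ii) $u^{r_k+r_l}(\xi)\ge\tau_{kl}$ for every link $(k,l)$;
- (iii) $v^{r_l+r_k}(\xi)<\tau_{lk}$ for every link $(l,k)$.

These tests apply to every point of $\mathbb R^d\times[c]$. A point that passes tests $0,\dots,k$, with $k\ge1$, *claims* the ball $B(x,(1-2\gamma)r_k)$ for its label. The mixed classifier $F$ outputs the label of a claimed ball containing the input. If there is no such ball, it follows $g$. In total, $F$ uses at most $8K^2+K/\gamma$ specialists.

### 3.1 THEORETICAL CERTIFIED ROBUST RADIUS

The following guarantee makes no assumption on the specialists or the scales.

**Theorem 1.** *Balls claimed for different labels are disjoint, so $F$ is well defined. If $(x,y)$ passes test $0$, then $F(x)\in\{y,g(x)\}$. If it passes tests $0,\dots,k$ with $k\ge1$, then $F=y$ on $B(x,(1-2\gamma)r_k)$.*

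The proof is given in Appendix A.1.

## 4 CALIBRATING THE MIXING STRENGTHS

We choose the scales in the order $k=K,\dots,1$. Let $U_k$ be the set of labeled points that the larger radii have not already covered:
$$U_k=\Big\{(x,y):\ \sum_{l>k}\psi_{l,y}(z)<1\text{ for some }z\in B(x,(1-\gamma)r_k)\Big\}.$$
Put $T_k=Kb_k/b_0$ and $q_k=6b_k/\gamma$. Define $Y_k=\min\{T_k,u^{s_{k,0}}\}$ on $U_k$ and $Y_k=T_k$ elsewhere.

Fix $\delta\in(0,1)$. If $q_k\ge1/2$, set $\tau_k=T_k$. Otherwise, draw $n_k=\lceil\ln(2K/\delta)/b_k\rceil$ fresh labeled examples, and let $\tau_k$ be the $\lceil q_kn_k\rceil$-th smallest value of $Y_k$ among them. Altogether, this uses at most $2\ln(2K/\delta)/b_0+K$ examples, regardless of the dimension.

### 4.1 MATCHING THE ENTIRE ROBUSTNESS CURVE

**Theorem 2.** *Consider any norm, any number of classes, and any distribution $P$. Let $b$ be an achievable target curve and let $\gamma\in(0,1/4]$. Suppose that each specialist used by $F$ has excess risk at most $10^{-5}\gamma^3b(0)^7$. Then, with probability at least $1-\delta$ over the calibration examples,*
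$$R_0(F)\le R_0(g)+\frac{1000}{\gamma}\,b(0),$$
*and*
$$R_{(1-3\gamma)r}(F)\le\frac{2100}{\gamma}\,b(r)\qquad\text{for all }r\in(0,\bar r].$$

Theorem 2 is proved in Appendix A.2. It does not require separated classes or noiseless labels. We have not optimized the constants, and the bounds are informative when the target errors are small.

The main difficulty is to avoid a factor that grows with $K$. Each level can override $g$ on a different set of clean inputs, so the errors of the levels could add up. We show that a level needs a large weight $1/\tau_k$ only when it raises the scores near the clean errors of the unknown classifier $f$. Once the accumulated score is large there, smaller radii no longer need any weight at that location. Hence, each clean error of $f$ is charged a bounded amount over all levels.

This accounting resembles the rent-or-buy argument of Karlin et al. [1988]. The average over spans in (3) controls boundary effects, as the random radius of Calinescu et al. [2005] does. Adding odds is related to averaging e-values [Vovk and Wang, 2021].

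## 5 OPTIMALITY OF THE TRADE-OFF

A *combination rule* is any randomized procedure that outputs a classifier. It receives $g$, $b$, $\gamma$, a labeled sample, and complete descriptions of the specialists at all spans. It has unlimited computation, and in particular may train any policy network.

**Theorem 3.** *Let $0<\gamma\le1/26$ and $N\in\mathbb N$. For some $d$, there is a finite family of two-class distributions on $(\mathbb R^d,\ell_\infty)$ whose members share*

- *a classifier $g$ with zero clean error,*
- *specialists $(h^s)_{s>0}$ with zero excess risk, and*
- *an achievable target curve $b$,*

*such that the following holds. For every combination rule using $N$ examples, there is a member on which, with probability at least $0.9$, the output $F$ satisfies*
$$R_{(1-3\gamma)r}(F)\ge\frac{b(r)}{640\,\gamma}\qquad\text{for some }r\in(0,\bar r].$$

The proof is given in Appendix A.3. Theorems 2 and 3 show that the optimal error factor is $\Theta(1/\gamma)$, among rules whose sample size does not grow with the dimension. Since $R_r\ge R_{(1-3\gamma)r}$ for every $\gamma$, no such rule achieves a universal constant factor at the original radii.

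## 6 CONCLUSIONS

Nearly optimal single-radius models suffice to reproduce every achievable positive robustness curve, up to radius slack $O(\gamma)$ and error factor $O(1/\gamma)$. This dependence is optimal. The base models need no coordination during training, and only logarithmically many scalars are fitted afterward. It remains open whether a similar guarantee holds for a mixture that can be evaluated efficiently, or for specialists that are optimal only within a restricted architecture.

## References

B. G. Anderson and S. Sojoudi. Certified robustness via locally biased randomized smoothing. Preprint, 2021.

Y. Bai, B. G. Anderson, and S. Sojoudi. Improving the accuracy-robustness trade-off of classifiers via local adaptive smoothing. Manuscript, n.d.

Y. Bai, B. G. Anderson, A. Kim, and S. Sojoudi. Improving the accuracy-robustness trade-off of classifiers via adaptive smoothing. arXiv:2301.12554, 2024a.

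Y. Bai, M. Zhou, V. M. Patel, and S. Sojoudi. MixedNUTS: Training-free accuracy-robustness balance via nonlinearly mixed classifiers. *TMLR*, 2024b.

A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

A. N. Bhagoji, D. Cullina, V. Sehwag, and P. Mittal. Lower bounds on cross-entropy loss in the presence of test-time adversaries. *ICML*, 2021.

G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 2005.

H. Cheng et al. Mixture of robust experts (MoRE): A robust denoising method towards multiple perturbations. Preprint, 2021.

N. S. Frank and J. Niles-Weed. Existence and minimax theorems for adversarial surrogate risks in binary classification. arXiv:2206.09098, 2022.

C. Göpfert, J. P. Göpfert, and B. Hammer. Adversarial robustness curves. *ECML PKDD Workshops*, 2019.

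Z. Hou and X. Liu. Towards one-for-all robustness across a continuum of threat levels. arXiv:2609.02440, 2026.

P. J. Huber and V. Strassen. Minimax tests and the Neyman-Pearson lemma for capacities. *Annals of Statistics*, 1973.

A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator. Competitive snoopy caching. *Algorithmica*, 1988.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

R. Mangal et al. On the perils of cascading robust classifiers. *ICLR*, 2023.

R. Morris, R. Murray, and K. Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.

K. Saito and K. Saenko. OVANet: One-vs-all network for universal domain adaptation. *ICCV*, 2021.

L. Scionis et al. Adversarial frontiers: Minimum-norm attack ensembles for robustness evaluation. arXiv:2607.19855, 2026.

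D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry. Robustness may be at odds with accuracy. *ICLR*, 2019.

V. Vovk and R. Wang. E-values: Calibration, combination and applications. *Annals of Statistics*, 2021.

Y. Zhang, J. Peng, and Y. Yang. Nonparametric classification under adversarial attacks: Decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.

## A PROOFS

Say that $\xi=(x,y)$ and $\xi'=(x',y')$ *conflict at span $s$* if $y\ne y'$ and $\|x-x'\|<s$. Let $N_s(A)$ be the open set of points that conflict with some member of $A$. By (1),
$$u^s(\xi)\le v^s(\xi')\quad\text{whenever $\xi$ and $\xi'$ conflict at span }s.\tag{4}$$

### A.1 PROOF OF THEOREM 1

Suppose that $\xi$ passes tests $0,\dots,k$ with $k\ge1$, that $\xi'$ passes tests $0,\dots,k'$ with $0\le k'\le k$, and that $y\ne y'$. Condition (i) for $\xi$ and test $0$ for $\xi'$ give $\|x-x'\|\ge(1-\gamma)r_k$. Taking $k'=0$ shows that a point passing test $0$ lies in no ball claimed for another label.

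If $r_{k'}<\gamma r_k$, the same bound gives
$$\|x-x'\|\ge(1-2\gamma)(r_k+r_{k'}).\tag{5}$$
Otherwise, there is a link $(k,l)$ with $l\le k'$ and $r_l>r_{k'}-\gamma r_k$. Conditions (ii) and (iii) give
$$u^{r_k+r_l}(\xi)\ge\tau_{kl}>v^{r_k+r_l}(\xi').$$
By (4), $\|x-x'\|\ge r_k+r_l>(1-\gamma)r_k+r_{k'}$, so (5) holds again. Balls claimed for different labels are therefore disjoint. The remaining statements follow from the definition of $F$. $\square$

### A.2 PROOF OF THEOREM 2

Call a pair of measurable functions $(u,v)$ with values in $[0,\infty]$ *feasible* at span $s$ if $u(\xi)\le v(\xi')$ for all conflicting $\xi,\xi'$. Its cost is
$$J(u,v)=\mathbb E\big[\ln(1+1/u)+\ln(1+v)\big].$$
Every model $h$ gives a feasible pair with cost $L_s(h)$. Conversely, for a feasible pair, the model
$$e^{h_j(z)}=\sup\{u(x,j):\|x-z\|<s/2\}\tag{6}$$
has $u^s\ge u$ and $v^s\le v$. Thus, $\inf J=\inf L_s$.

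We use four lemmas, proved in Appendices A.2.1 to A.2.4. Write $\sigma(t)=t/(1+t)$, with $\sigma(\infty)=1$, and put $\kappa=\gamma b_0^2/8$. All sets below are measurable.

**Lemma 4.** *At each span, $J$ has a minimizer. Every minimizer $(u_*,v_*)$ satisfies the following.*

*(a) For every feasible $(u,v)$,*
$$\mathbb E\big[(\sigma(u)-\sigma(u_*))^2+(\sigma(v)-\sigma(v_*))^2\big]\le2\big(J(u,v)-J(u_*,v_*)\big).$$

*(b) If $0<\theta<\infty$ and $u_*<\theta$ on $A$, then $P(A)\le\theta P(N_s(A)\cap\{v_*<\theta\})$.*

*(c) For every $A$, $\mathbb E[\mathbb I_Av_*]\le P(N_s(A))$.*

*The same statements hold for any symmetric conflict relation on a finite probability space.*

**Lemma 5.** *There is a set $G$ with $P(G^c)\le b_0$ such that the following hold for all $A\subseteq G$, all $\theta\in[\kappa,1/\kappa]$, and all spans used by $F$.*

*(a) If $s_0\le\dots\le s_n$ and $\min_m u^{s_m}<\theta$ on $A$, then $P(A)\le2\theta P(N_{s_n}(A))$.*

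*(b) If $v^s\ge\theta$ on $A$, then $\theta P(A)\le2P(N_s(A))$.*

*(c) $\mathbb E[\mathbb I_A\min\{v^s,\theta\}]\le2P(N_s(A))+\kappa$.*

**Lemma 6.** *With probability at least $1-\delta$, every $k\in[K]$ satisfies $b_0/2\le\tau_k\le T_k$ and*
$$P(U_k\cap\{u^{s_{k,0}}<\tau_k\})\le12b_k/\gamma,\tag{7}$$
$$\tau_k=T_k\quad\text{or}\quad P(U_k\cap\{u^{s_{k,0}}\le\tau_k\})\ge3b_k/\gamma.\tag{8}$$

**Lemma 7.** *On the event of Lemma 6, $\sum_{k=1}^Kb_k/\tau_k\le163\,b_0/\gamma$.*

Assume this event. Since $T_k\le4/b_0^2$ and $1\le\tau_{kl}\le2/(\gamma b_0)$, the interval $[\kappa,1/\kappa]$ contains every $\tau_{kl}$ and every number between $2^{-I}\tau_k$ and $2\tau_k$.

Let $f$ achieve $b$. For $0\le k\le K$, let $E_k$ be the set of labeled points at which $f$ errs at radius $r_k$, and put $G_k=G\setminus E_k$. Then $P(E_k)\le b_k$ and $P(G_k^c)\le2b_k$. A classifier cannot take two different constant values on intersecting balls, so
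$$N_s(G_k)\subseteq E_l\quad\text{whenever }s\le r_k+r_l.\tag{9}$$

**Test 0.** By Lemma 5(c) and (9), every $k$ and $n$ satisfy
$$\mathbb E\big[\mathbb I_{G_0}\min\{1,v^{s_{k,n}}/\tau_k\}\big]\le\frac{2b_k+\kappa}{\tau_k}\le\frac{3b_k}{\tau_k}.$$
The coefficients in (3) sum to two, and $V_j^s(x)\le v^s(\xi)$ for all $j\ne y$. Markov's inequality for $\max_{j\ne y}S_j(x)$ and Lemma 7 give
$$P(\text{test $0$ fails})\le2b_0+6\sum_kb_k/\tau_k\le980\,b_0/\gamma.$$
Together with Theorem 1, this proves the clean error bound.

**Test $k\ge1$.** Condition (i) holds outside $U_k$. By (1) and the first term of (3), it also holds when $u^{s_{k,0}}\ge\tau_k$. By (7), it fails with probability at most $12b_k/\gamma$.

For a link $(k,l)$, Lemma 5(a) and (9) give
$$P(G_k\cap\{u^{r_k+r_l}<\tau_{kl}\})\le2\tau_{kl}b_l=2b_k\sqrt{r_k/r_l}.$$
The sum over these links is at most $2b_k\sum_{m\le1/\gamma}(m\gamma)^{-1/2}\le4b_k/\gamma$.

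For a link $(l,k)$, Lemma 5(b) and (9) give
$$P(G_k\cap\{v^{r_l+r_k}\ge\tau_{lk}\})\le2b_l/\tau_{lk}=2b_k\sqrt{r_k/r_l}.$$
Since $(1+\gamma)^{-1/2}\le1-\gamma/4$, the sum over $l\ge k$ is at most $8b_k/\gamma$.

Adding $P(G_k^c)$ shows that test $k$ fails with probability at most $26b_k/\gamma$. Since $\sum_{l=1}^kb_l\le2b_k$, Theorem 1 yields
$$R_{(1-2\gamma)r_k}(F)\le(980b_0+52b_k)/\gamma\le1032\,b_k/\gamma.$$
The theorem follows from (2) and $(1-2\gamma)/(1+\gamma)\ge1-3\gamma$. $\square$

#### A.2.1 Proof of Lemma 4

In the variables $p=\sigma(u)$ and $q=\sigma(v)$, the feasible set is convex and the cost is $\mathbb E[-\ln p-\ln(1-q)]$. Its infimum is finite, as $p=q=1/2$ is feasible. By weak compactness in $L^2$ and Mazur's lemma, there is a minimizing sequence that converges almost everywhere. Its pointwise lower limit is feasible everywhere, and is a minimizer by Fatou's lemma. The integrand is $1$-strongly convex in $(p,q)$, which gives (a).

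For (b), fix $\epsilon>0$. Define $\Gamma(t)=\min\{\theta,(1+t)e^\epsilon-1\}$ for $t<\theta$, and $\Gamma(t)=t$ otherwise. Apply $\Gamma$ to $u_*$ on $A$ and to $v_*$ on $N_s(A)$. Since $\Gamma$ is nondecreasing and $\Gamma(t)\ge t$, the new pair is feasible.

The second term of the cost rises by at most $\epsilon P(N_s(A)\cap\{v_*<\theta\})$. On $A$, the first integrand falls by
$$\int_{u_*}^{\Gamma(u_*)}\frac{dt}{t(1+t)}\ge\frac1\theta\min\Big\{\epsilon,\ln\frac{1+\theta}{1+u_*}\Big\}.$$
Use optimality, divide by $\epsilon$, and let $\epsilon\downarrow0$ to obtain (b).

For (c), instead define $\Gamma$ by $1+1/\Gamma(t)=(1+1/t)e^\epsilon$, with $\Gamma(0)=0$. Apply it to $v_*$ on $A$ and to $u_*$ on $N_s(A)$. The new pair is feasible because $\Gamma$ is nondecreasing and $\Gamma(t)\le t$.

The first term of the cost rises by $\epsilon P(N_s(A))$. On $A$, the second integrand falls by
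$$\int_{\Gamma(v_*)}^{v_*}\frac{dt}{1+t}\ge\epsilon\,\Gamma(v_*).$$
Hence $\mathbb E[\mathbb I_A\Gamma(v_*)]\le P(N_s(A))$, and monotone convergence as $\epsilon\downarrow0$ gives (c). The argument used only symmetry of the conflict relation and measurability of neighborhoods. $\square$

#### A.2.2 Proof of Lemma 5

Fix a minimizer $(u_*^s,v_*^s)$ for each span used. Let $G$ be the set on which, for all these spans,
$$|\sigma(u^s)-\sigma(u_*^s)|\le\kappa/6,\qquad|\sigma(v^s)-\sigma(v_*^s)|\le\kappa/6.$$
There are at most $8K^2+K/\gamma\le10/(\gamma b_0^2)$ spans. Lemma 4(a) and Markov's inequality give
$$P(G^c)\le\frac{10}{\gamma b_0^2}\cdot\frac{72}{\kappa^2}\cdot10^{-5}\gamma^3b_0^7\le b_0.$$
For $\theta\in[\kappa,1/\kappa]$, both $\sigma(2\theta)-\sigma(\theta)$ and $\sigma(\theta)-\sigma(\theta/2)$ are at least $\min\{\theta,1/\theta\}/6\ge\kappa/6$. Thus, on $G$,
$$u^s<\theta\ \Rightarrow\ u_*^s<2\theta,\qquad v^s\ge\theta\ \Rightarrow\ v_*^s\ge\theta/2.$$
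The second implication also gives $\min\{v^s,\theta\}\le2v_*^s+\kappa$. Parts (b) and (c) now follow from Lemma 4(c).

For (a), partition $A$ into sets $A_m$ according to the *last* index $m$ with $u_*^{s_m}<2\theta$. Put
$$C_m=N_{s_m}(A_m)\cap\{v_*^{s_m}<2\theta\}.$$
Lemma 4(b) gives $P(A_m)\le2\theta P(C_m)$.

The sets $C_m$ are disjoint. Indeed, a point $\xi'\in C_m$ conflicts with some $\xi\in A_m$ at span $s_m$, and therefore at every larger span. For $m'>m$, feasibility gives $v_*^{s_{m'}}(\xi')\ge u_*^{s_{m'}}(\xi)\ge2\theta$, so $\xi'\notin C_{m'}$. All $C_m$ lie in $N_{s_n}(A)$, and summing over $m$ proves (a). $\square$

#### A.2.3 Proof of Lemma 6

If $q_k\ge1/2$, then (7) and (8) are immediate. Otherwise, condition on the scales already chosen. The specialist has finite risk, so $Y_k>0$ almost surely. Write $y_p=\inf\{t:P(Y_k\le t)\ge p\}$.

By the multiplicative Chernoff bounds, at least $q_kn_k$ sampled values are at most $y_{2q_k}$, except with probability $e^{-q_kn_k/4}$. Fewer than $q_kn_k$ are strictly below $y_{q_k/2}$, except with probability $e^{-q_kn_k/6}$. Hence, with probability at least $1-\delta/K$,
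$$y_{q_k/2}\le\tau_k\le y_{2q_k}.$$
Then $P(Y_k<\tau_k)\le2q_k$ and $P(Y_k\le\tau_k)\ge q_k/2$, which give (7) and (8). Take a union bound over $k$.

Finally, Lemma 5(a) gives $P(u^{s_{k,0}}<b_0/2)\le2b_0<3b_k/\gamma$. Since $T_k\ge1$, (8) forces $\tau_k\ge b_0/2$. $\square$

#### A.2.4 Proof of Lemma 7

Levels with $\tau_k=T_k$ contribute at most $b_0$ in total. Set $\phi_k=0$ for these levels. For each other level, we construct a charge $\phi_k$ supported on the clean error set $E_0$.

**Constructing the charge.** Fix such a level and abbreviate $s_n=s_{k,n}$. By (8), the set
$$A=U_k\cap G_k\cap\{u^{s_0}\le\tau_k\}$$
has $P(A)\ge3b_k/\gamma-2b_k\ge b_k/\gamma$. Define the running minimum
$$w_n=\min_{m\le n}u^{s_m}/\tau_k.$$
For $0\le i\le I$, let $\theta_i=2^{-i}$ and $\Delta_i=M\theta_i/4$, which is a positive integer. For $0\le n\le M-\Delta_i$, put
$$A_{n,i}=\{\xi\in A:\ w_n(\xi)<2\theta_i,\ w_{n+\Delta_i}(\xi)\ge\theta_i\}.$$
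The charge is
$$\phi_k(\xi')=\frac1M\sum_{i=0}^I\sum_{n=0}^{M-\Delta_i}\theta_i\,\mathbb I\big(\xi'\in N_{s_n}(A_{n,i})\big).$$
It satisfies $0\le\phi_k\le2$, and it vanishes outside $E_0$ by (9).

**The charge pays for the level.** Let $A'=A\cap\{w_M\ge\theta_I\}$. Lemma 5(a) and (9) give
$$P(A\setminus A')\le2\theta_I\tau_kb_0\le2\tau_kb_0/K.$$
For $\xi\in A'$, the sequence $w_0,\dots,w_M$ is nonincreasing and lies in $[\theta_I,1]$. Its indices split into consecutive runs on which $\theta_i\le w_n<2\theta_i$. For all but the last $\Delta_i$ indices of run $i$, we have $\xi\in A_{n,i}$. Since $\sum_i\Delta_i<M/2$, the point $\xi$ belongs to at least $M/2$ of these sets.

Lemma 5(a) also gives $P(A_{n,i})\le4\theta_i\tau_kP(N_{s_n}(A_{n,i}))$. Therefore,
$$\mathbb E\phi_k\ge\frac1{4\tau_kM}\sum_{n,i}P(A_{n,i})\ge\frac{P(A')}{8\tau_k}\ge\frac{b_k}{8\gamma\tau_k}-\frac{b_0}{4K}.\tag{10}$$

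**The charge raises nearby scores.** We claim that, for all $\xi'=(x',y')$ and all $z$,
$$\phi_k(\xi')\le2\psi_{k,f(x')}(z)+\frac{8\|z-x'\|}{\gamma r_k}.\tag{11}$$
The terms with $\theta_i<4\|z-x'\|/(\gamma r_k)$ contribute at most the second summand.

Consider any other nonzero term $(n,i)$. Some $\xi=(x,y)\in A_{n,i}$ has $\|x-x'\|<s_n\le r_k$. Since $\xi\in G_k$, we have $f(x')=y$. Moreover,
$$\|z-x\|<s_n+\gamma r_k\theta_i/4=s_{n+\Delta_i}.$$
By (1), $V_y^{s_{n+\Delta_i}}(z)\ge\theta_i\tau_k$.

Group these terms by $n'=n+\Delta_i\in[M]$. Within a group, the numbers $\theta_i$ are distinct powers of two, each at most $\min\{1,V_y^{s_{n'}}(z)/\tau_k\}$. Their sum is at most twice this minimum. Averaging over $n'$ proves (11).

**The total charge is bounded.** Fix $\xi'$ with a nonzero charge, and let $k$ be the smallest level with $\phi_k(\xi')>0$. Some $(x,y)\in U_k\cap G_k$ then has $\|x-x'\|<r_k$, and hence $y=f(x')$. By the definition of $U_k$, there is a point $z$ with
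$$\|z-x'\|<2r_k,\qquad\sum_{l>k}\psi_{l,y}(z)<1.$$
Apply (11) at this same $z$ for every $l>k$. This gives
$$\sum_l\phi_l(\xi')\le2+2+\frac{16}\gamma\sum_{l>k}\frac{r_k}{r_l}\le4+\frac{16}{\gamma^2}\le\frac{20}{\gamma^2}.$$
All charges vanish outside $E_0$, so $\sum_k\mathbb E\phi_k\le20b_0/\gamma^2$. Summing (10) and adding the levels with $\tau_k=T_k$ yields
$$\sum_k\frac{b_k}{\tau_k}\le8\gamma\Big(\frac{20}{\gamma^2}+\frac14\Big)b_0+b_0\le\frac{163\,b_0}\gamma.\qquad\square$$

### A.3 PROOF OF THEOREM 3

The symbols $K$, $M$ and $r_i$ are defined anew in this proof. Let $K=\lfloor1/(13\gamma)\rfloor$, so that $K\ge2$ and $K\ge1/(20\gamma)$. Let $M=\max\{N,40\}$, $r_i=K+i$ for $i\in[K]$, and $\bar r=2K$. Choose masses $\beta_i$ with
$$\beta_{i+1}=K\beta_i,\qquad(4+4K)\sum_{i=1}^K\beta_i=1.$$
Note that $\sum_{j\le i}\beta_j\le2\beta_i$.

**The points.** For each label $a\in\{+,-\}$, all $i,j\in[K]$, and $m\in[2M]$, create the following points with label $a$:

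- a hub $H_i^a$ of mass $2\beta_i$;
- an anchor $Q_{ij}^a$ of mass $\beta_i$;
- a candidate $X_{ijm}^a$, whose *twin* is $X_{jim}^{-a}$.

The candidate $X_{ijm}^a$ is at distance $r_i+r_j-1$ from its twin and from $H_j^{-a}$. It is at distance $r_i+r_j$ from $Q_{ji}^{-a}$. All other pairs of distinct points are at distance $4K$.

All these distances lie in $[2K,4K]$, so they form a metric. Mapping each point to its vector of distances embeds this metric isometrically in $(\mathbb R^d,\ell_\infty)$.

**The distributions.** For each $(i,j)$, divide the $2M$ twin pairs $(X_{ijm}^+,X_{jim}^-)$ into $M$ blocks of two pairs. Each block has a bit. The bit selects the pair whose positive point is *present*, and in the other pair the negative point is present.

A present candidate $X_{ijm}^a$ has mass $\beta_i/M$, and an absent candidate has mass zero. The family consists of the distributions given by all choices of bits. In every member, the group $X_{ij}^a=\{X_{ijm}^a\}_m$ has mass $\beta_i$. Let $g$ label all the created points correctly.

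**The target curve.** Give radius $r_i$ to each anchor and present candidate with first index $i$. Give radius $r_i-1$ to each hub $H_i^a$. The resulting open balls with opposite labels are disjoint, because only one point of each twin pair is present. Hence, some classifier is correct on all these balls.

At radius $r_i$, this classifier can fail only on hubs with index at most $i$, and on other points with first index below $i$. Their total mass is
$$4\sum_{j\le i}\beta_j+4K\sum_{j<i}\beta_j\le16\beta_i.$$
Define $b(r)=\min\{1,16\beta_i\}$, where $i$ is the least index with $r\le r_i$. This curve is achievable in every member.

**Common specialists.** Fix a span $s$. Form a finite conflict graph whose nodes are the hubs, the anchors, and the groups $X_{ij}^a$, each with its mass. Two nodes conflict if every member of one conflicts with every member of the other. This graph does not depend on the bits. Let $(u,v)$ minimize $J$ on it.

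The minimum is a lower bound on $\inf L_s$ in every member. Indeed, given a model, assign to each node the largest value of $u^s$ and the smallest value of $v^s$ among its points of positive mass. This gives a feasible pair on the graph with no larger cost.

Now give every created point, including the absent ones, the values $(u,v)$ of its node. We show that this assignment is feasible. The only conflicts missing from the graph are those between twins, when
$$r_i+r_j-1<s\le4K.$$
Consider such a twin conflict.

- If $s\le r_i+r_j$, then $X_{ij}^a$ conflicts with $H_j^{-a}$. This hub has mass $2\beta_j$, and its neighbors have total mass $\sum_{i'\le i}\beta_{i'}\le2\beta_i$.
- If $s>r_i+r_j$, then $X_{ij}^a$ conflicts with $Q_{ji}^{-a}$. This anchor has mass $\beta_j$ and no other neighbor.

In either case, Lemma 4(c) bounds $v$ at that hub or anchor by $\beta_i/\beta_j$. Feasibility then gives $u(X_{ij}^a)\le\beta_i/\beta_j$.

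The pair $(1/v,1/u)$ is feasible and has the same cost, so it is also a minimizer. Applying the same bound to it at $X_{ji}^{-a}$ gives $1/v(X_{ji}^{-a})\le\beta_j/\beta_i$. Therefore,
$$u(X_{ij}^a)\le\beta_i/\beta_j\le v(X_{ji}^{-a}),$$
which is the required twin constraint.

Define $h^s$ by (6), with the supremum restricted to the created labeled points and with $\sup\emptyset=0$. Its risk is at most the minimum on the graph. Hence, it has zero excess risk in every member.

**No rule can combine them.** Draw the bits independently and uniformly. Condition on the $N$ examples and on the randomness of the rule, which together determine $F$. The examples touch at most $N$ of the $K^2M$ blocks. The bits of the untouched blocks remain independent and uniform.

Call $X_{ijm}^a$ *lost* if $F$ errs on it at radius $(1-3\gamma)r_i$. Since $3\gamma(r_i+r_j)\le12\gamma K<1$, the corresponding balls around twins intersect. Thus, every twin pair contains a lost point.

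Let $Z$ be the number of present lost candidates in untouched blocks, divided by $M$. These blocks contribute independently. Each contribution lies in $[0,2/M]$ and has mean at least $1/M$. Consequently,
$$\mathbb EZ\ge K^2-N/M\ge3K^2/4,\qquad\operatorname{Var}Z\le K^2/M.$$
Chebyshev's inequality gives $Z\ge K^2/2$ with probability at least $1-16/(MK^2)\ge0.9$. On this event,
$$\sum_{i=1}^K\frac{R_{(1-3\gamma)r_i}(F)}{\beta_i}\ge Z\ge\frac{K^2}2,$$
so some $i$ satisfies
$$R_{(1-3\gamma)r_i}(F)\ge\frac{K\beta_i}2\ge\frac K{32}\,b(r_i)\ge\frac{b(r_i)}{640\,\gamma}.$$
The probability is at least $0.9$ on average over the bits, and is therefore at least $0.9$ for some fixed member of the family. $\square$
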